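# Privacy and Utility of Randomized Sketching: Corrections and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The two main theorems of Ma's *Differential Privacy via Randomized Sketching* [Ma24] are false as printed, so neither can be proved at full strength. We give counterexamples and short proofs of corrected statements. The utility bound holds up to a constant, with the printed probability, under two conditions that the original proof also relies on. Ma's algorithm is not $(\epsilon,\delta)$-private for any $\delta<1$. Ma's privacy proof, however, concerns a variant with a random intercept, and for this variant one change of variables gives privacy with the optimal dependence on $n$ and $\epsilon$. It also gives the printed parameters for large $n$, provided the spectrum is bounded below and the sketch has codimension at least two. Section 1 sets up the problem, Sections 2 and 3 state the results on utility and privacy, and Section 4 lists what remains open. Proofs are in Section 5 and the appendix.

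## 1 Methodology and Related Work

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The column space of $A$ is $\operatorname{col}(A)$, and $t_+=\max(t,0)$. Unless stated otherwise, the letter $c$ and the symbols $\lesssim,\asymp$ involve constants depending only on the parameters $c_0,c_L,\kappa,\Delta$ of Section 2.1. A prime on a data-dependent object refers to a neighboring dataset.

### 1.2 Empirical Risk Minimization

The dataset $\mathcal D$ consists of $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times[-1,1]$. For a feature map $\phi$ with values in $\mathbb R^h$ and a loss $\ell\ge0$, put

$$L(w)=\frac1n\sum_{i=1}^n\ell(\phi(x_i)^\top w,y_i),\qquad J(w)=L(w)+\lambda\|w\|^2.$$

Let $\Phi=(\phi(x_1),\dots,\phi(x_n))$, and let $\lambda_1\ge\dots\ge\lambda_h$ be the eigenvalues of $\Sigma=\Phi\Phi^\top/n$. This is the normalization used in the proofs of [Ma24].

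### 1.3 Randomized Sketching

Let $1\le m\le h$ and $k=h-m$. Draw $S\in\mathbb R^{n\times(m+1)}$ with independent $\mathcal N(0,1/m)$ entries, and write $M=\Phi S/\sqrt n=[G,b]$, where $b$ is the last column. The columns of $M$ are independent $\mathcal N(0,\Sigma/m)$ vectors. The *affine estimator* is

$$\hat w=\operatorname*{argmin}_{w\in b+\operatorname{col}(G)}J(w).\tag{1}$$

Replacing $b$ by $0$ gives the *linear estimator*. The prediction at $x$ is $\phi(x)^\top\hat w$.

Algorithm 1 of [Ma24] targets the linear estimator. It applies undamped Newton steps to $\alpha\mapsto J(G\alpha)$, starting from $\alpha_0\sim\mathcal N(0,I_m)$. For the squared loss, one step reaches the minimum. The privacy proof in [Ma24] studies the affine estimator instead (problem (7) there).

### 1.4 Related Work

The affine estimator is due to Ma, as is the idea of comparing neighboring datasets through a linear map that aligns their gradients. We combine that idea with the change of variables used for objective perturbation [CMS11; KST12]. We then let the perturbation vanish, as in derivations of the Kac–Rice formula [AW09].

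Privacy of Gaussian sketches under an eigenvalue lower bound goes back to [Blo+12]; see also [Lev+25]. Those results do not cover (1), which consults the data again through $J$. Hu et al. [Hu+26] obtain positive and negative results for a different noise-free projection, the latter by a disjoint-support argument like that of Section 3.2. Lee, Park and Ahn [LPA25] combine kernel projections with added noise.

For utility, Lemma 4 adapts the range-finder argument of [HMT11], which [LPP19] applied to this sketch. Risk bounds on random subspaces appear in [YPW17; Del+20]. The whitening in Lemma 5 is standard in kernel regression [CD07].

## 2 Utility

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness and Boundedness).** *The loss is $C^2$ in its first argument, with $0\le\ell''\le c_L$ and $\ell(0,y)\le c_0$. Also $\|\phi(x)\|^2\le\kappa$ and $0\le\lambda\le c_0$.*

Since $\ell\ge0$, it follows that $|\ell'(t,y)|\lesssim1+|t|$ and $\ell(t,y)\lesssim1+t^2$.

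**Assumption 2 (Strong Convexity).** *We have $\ell''(t,y)\ge\Delta>0$ for $|t|\le2\sqrt\kappa$. The sample is i.i.d., and the population risk has a minimizer $w^*$ over $\mathbb R^h$ with $\|w^*\|\le1$.*

The bound on $w^*$ is taken from [Ma24, Section 5.1.2]. Ma states the conditions on $\ell$ over $[-1,1]$ but applies them to predictions outside that interval, so we have made the ranges explicit. The squared and logistic losses satisfy our conditions on $\ell$.

### 2.2 Main Result

Let $\mathcal E(w)$ denote the excess population risk, and let $\tau^2=\sum_{i>\lfloor h/6\rfloor}\lambda_i$.

**Theorem 3 (Utility).** *Let Assumptions 1 and 2 hold, and let $2h/3\le m\le h$. For either the linear or the affine problem, the following holds with probability at least $1-2e^{-2m}-n^{-2}$. If a feasible $w$ satisfies*

*(a) $J(w)$ is within $n^{-1/2}$ of the optimal value, and*

*(b) $\|w\|\le c_0$ or $\tau^2+n^{-1/2}\le c_0\lambda$,*

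*then*

$$\mathcal E(w)\lesssim n^{-1/2}+\tau^2+\lambda.$$

Since $\tau^2\le\kappa$, the choice $\lambda\asymp\tau$ gives $\mathcal E(w)\lesssim n^{-1/2}+\tau$. This is the rate of [Ma24, Theorem 5], with its cutoff constant $C$ equal to $1/6$. The argument there also loses a constant factor, and it ends with $\sqrt{\log n/n}$ in place of $n^{-1/2}$.

### 2.3 Error Analysis

One lemma controls the sketch and one controls the sample. Both are stated under the hypotheses of Theorem 3. Put $\Sigma_0=\mathbb E\,\phi(x)\phi(x)^\top$.

**Lemma 4.** *Given the data, with probability at least $1-e^{-2m}$, every $u\perp\operatorname{col}(G)$ satisfies $\|u\|_\Sigma\lesssim\tau\|u\|$.*

**Lemma 5.** *With probability at least $1-n^{-2}$, every $v\in\mathbb R^h$ satisfies*

$$\|v\|_{\Sigma_0}+n^{1/4}|\nabla L(w^*)^\top v|\lesssim\|v\|_\Sigma+n^{-1/4}\|v\|.$$

### 2.4 Comments

Ma asserts (a) for Algorithm 1 in Lemma 8 of [Ma24], and tacitly uses a norm bound in Lemma 6 there. Neither condition is automatic, whatever the constant $C$. In both examples below, $m=h$ and the eigenvalues beyond index $\lfloor Ch\rfloor$ vanish. The printed theorem therefore promises excess risk at most $n^{-1/2}$ at $\lambda=0$.

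*Newton's method can cycle.* Let $\phi\equiv e_1$, with $h$ large. Take a smooth even loss $\ell(t)$ with $\ell(0)=0$, $\ell''\ge1$, and $\ell'(t)=t+\frac12$ for $t\ge\frac1{10}$. For $\lambda\in[0,1]$, a Newton step, with Ma's pseudoinverse convention, maps any prediction with $|t|\ge\frac1{10}$ to $-\operatorname{sign}(t)/(2+4\lambda)$. The initial prediction is asymptotically standard normal as $m\to\infty$. Hence, with probability above $\frac12$, all later iterates have $|t|\ge\frac16$ and excess risk at least $\frac1{72}$.

*An exact minimizer can overfit.* Take the squared loss, $\phi(x)=x$, $h=\lfloor n/2\rfloor$ and $r=\lfloor Ch\rfloor$. Let $x$ be uniform on $e_1,\dots,e_r$, and let $y$ be an independent random sign. The fit averages the labels at each observed point, so every point observed exactly once adds $1/r$ to the excess risk. Thus $\mathcal E(\hat w)\in[0,1]$ has mean at least $(n/r)(1-1/r)^{n-1}$. This is bounded away from zero, so $\mathcal E(\hat w)$ does not tend to zero in probability.

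## 3 Privacy

### 3.1 Main Results

Here $\lambda$ is fixed independently of the data, and $S$ is kept secret.

**Definition 6 (Differential Privacy [Dwo+06]).** *An output $f$ is $(\epsilon,\delta)$-private on a class of datasets if $\mathbb P(f\in\mathcal T)\le e^\epsilon\,\mathbb P'(f\in\mathcal T)+\delta$ for all Borel sets $\mathcal T$ and all $\mathcal D,\mathcal D'$ in the class that differ in one record.*

Theorem 12 of [Ma24] claims that a prediction of Algorithm 1 is private with

$$\begin{aligned}
\epsilon_0&=64c_L\sqrt\kappa\,C_h^{-1}km\,n^{\nu-1/2}+(32c_L+2)\sqrt\kappa\,C_h^{-2}n^{2\nu-1/2},\\
\delta_0&=V_d4^dC^{-d}m^{h(m-1)/2}(2\pi)^{-h/2}n^{-\nu km/2-d/2},
\end{aligned}$$

where $V_d$ is the volume of the unit ball. The symbols $C_h$ and $\nu$ are left undefined. Comparison with Lemma 18 there indicates that they express the hypothesis $\lambda_h\ge C_hn^{-\nu}$. We therefore work with the following class.

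**Assumption 7 (Nondegeneracy).** *For some $\rho\in(0,1]$, every dataset considered satisfies $\Sigma\succeq\rho I$ and $\nabla^2J\succeq\rho I$.*

Up to a constant factor in $\rho$, the second condition follows from the first if $\ell$ is strongly convex on $\mathbb R$. It also follows if $\lambda\gtrsim\rho$, which includes $\lambda\asymp\tau$. Ma's Assumption 11 is not needed.

**Theorem 8 (Privacy).** *Let Assumptions 1 and 7 hold, let $\hat w$ be the affine estimator, and let $0<\epsilon\le1$.*

*(i) If $k\ge1$, the whole vector $\hat w$ is $(\epsilon,\delta)$-private with*

$$\delta=\int_\epsilon^2\Big(\frac K{nt}\Big)^k\,dt,\qquad K=c\,km^{3/2}\rho^{-4}.$$

*(ii) If $k\ge2$ and $0<\delta<1$, each single prediction $\phi(x)^\top\hat w$ is $(\epsilon,\delta)$-private whenever*

$$\epsilon\ge K_\rho\,\frac{\log(2/\delta)\log(en)}n,$$

*where $K_\rho$ depends only on $\rho,c_0,c_L,\kappa$.*

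For $\nu=0$ and fixed $h,d$, part (ii) attains $\delta_0$ with $\epsilon=O(n^{-1}\log^2n)$. Hence **the printed pair $(\epsilon_0,\delta_0)$ is valid for the affine estimator when $\nu=0$, $m\le h-2$ and $n$ is large.** For $0<\nu<\frac14$, fixed $h$ and $k\ge2$, part (i) attains $\epsilon_0$ with $\delta=O(\epsilon_0^{k+1})$.

The next result shows that the intercept and the condition $k\ge2$ are necessary, and that part (i) is sharp in $n$ and $\epsilon$.

**Proposition 9 (Lower Bounds).** *Fix $d=h$, $m$ and $\lambda$, and allow constants to depend on them. For every large multiple $n$ of $h$, there are neighboring datasets satisfying Assumptions 1 and 7, and Ma's assumptions with $\nu=0$, on which the following hold.*

*(i) The prediction of Algorithm 1 at $e_1$ is not $(\epsilon,\delta)$-private for any finite $\epsilon$ and $\delta<1$. The same is true of the affine estimator if $k=0$.*

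*(ii) If $k=1$ and $h\ge3$, then $(\epsilon_0,\delta)$-privacy of the affine prediction at $e_1$ requires $\delta\gtrsim1/n\gg\delta_0$.*

*(iii) If $k\ge1$ and $1/n\le\epsilon\le1$, then $(\epsilon,\delta)$-privacy of the affine vector $\hat w$ requires $\delta\gtrsim\int_\epsilon^2(nt)^{-k}dt$.*

### 3.2 Perturbation Mechanism

The datasets of Proposition 9 show why an intercept is needed. Take $\phi(x)=x$ and $\ell=(t-y)^2$, and let each of $e_1,\dots,e_h$ occur $n/h$ times. All labels in $\mathcal D$ are $0$. In $\mathcal D'$, one copy of $e_1$ has label $1$.

Then $\Sigma=\Sigma'=I/h$. Up to additive constants, the objectives are $(h^{-1}+\lambda)\|w\|^2$ and $(h^{-1}+\lambda)\|w-ae_1\|^2$, where $a=1/(n/h+n\lambda)$. All the stated assumptions hold. If $P$ is the orthogonal projection onto $\operatorname{col}(G)$, the two outputs are

$$(I-P)b\qquad\text{and}\qquad aPe_1+(I-P)b.\tag{2}$$

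When $b=0$ or $k=0$, the predictions at $e_1$ are $0$ and $a\|Pe_1\|^2$. The latter is almost surely positive, so the event $\mathcal T=\{0\}$ proves Proposition 9(i).

### 3.3 Error Analysis

Take the hypotheses of Theorem 8 with $k\ge1$. Let $\bar w$ minimize $J$ over $\mathbb R^h$. For a sufficiently large constant $c_1\ge1$, put

$$Y=1+\|M\|_F^2,\qquad R=\min(1,\|\hat w-\bar w\|),\qquad X=\frac{c_1mY}{n\rho^{7/2}R}.$$

**Lemma 10.** *For every Borel set $B$, we have $\mathbb P'(\hat w\in B)\ge\mathbb E[\mathbf 1\{\hat w\in B\}(1-X)_+]$.*

**Lemma 11.** *For $t>0$, we have $\mathbb P(X>t)\le(K_0/(nt))^k$, where $K_0\lesssim km^{3/2}\rho^{-4}$.*

These two lemmas give Theorem 8(i). Part (ii) also needs the following estimate.

**Lemma 12.** *On $\|w-\bar w\|<2$, the law of $\hat w$ has a density $\asymp\|w-\bar w\|^{-m}$, with constants that may depend on $\rho$.*

The density thus has a pole at $\bar w$, whereas the proof of [Ma24, Lemma 17] treats it as bounded.

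## 4 Discussion

Five lemmas replace the seventeen of [Ma24]. The proofs use no Grassmannian densities, eigenvalue perturbation bounds, covering arguments or Rademacher complexities.

The corrected theorems still let risk and privacy loss vanish together. For example, suppose $\lambda_i\asymp i^{-2}$, and take $h\asymp n^{1/12}$, $m=\lceil2h/3\rceil$ and $\lambda=\epsilon=1/h$. Then $K\asymp h^{21/2}$, so $\delta\le e^{-h}$ for large $n$, while the excess risk is $O(1/h)$.

We have not determined whether the affine prediction always attains the printed $\delta_0$ when $\nu>0$ and $k\ge2$. Our privacy guarantees concern the exact minimizer and datasets satisfying Assumption 7. We have not optimized the dependence on $\rho$.

## 5 Proofs

If a centered Gaussian vector $\xi$ has covariance eigenvalues $v_i$ with $\sum_iv_i\le v$, then

$$\mathbb E\,e^{\|\xi\|^2/(4v)}=\prod_i\Big(1-\frac{v_i}{2v}\Big)^{-1/2}\le e^{1/2}.\tag{3}$$

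### 5.1 Utility Proofs Related to Section 2

#### 5.1.1 Proofs Related to Section 2.3

*Proof of Lemma 4.* Let $r=\lfloor h/6\rfloor\le m/4$. The case $r=0$ is immediate, so assume $r\ge1$. In an eigenbasis of $\Sigma$, the rows of $G$ are $\sqrt{\lambda_i/m}\,z_i^\top$ with independent $z_i\sim\mathcal N(0,I_m)$. Put $Z=(z_1,\dots,z_r)$ and $Z^+=(Z^\top Z)^{-1}Z^\top$. If $G^\top u=0$, then

$$(\sqrt{\lambda_i}\,u_i)_{i\le r}=-\sum_{j>r}\sqrt{\lambda_j}\,u_jZ^+z_j.$$

By Cauchy–Schwarz, $\|u\|_\Sigma^2\le(F+\tau^2)\|u\|^2$, where $F=\sum_{j>r}\lambda_j\|Z^+z_j\|^2$.

Given $Z$, the vector $Z^+z_j$ is $\mathcal N(0,(Z^\top Z)^{-1})$. By rotation invariance, its squared norm has the law of $((Z^\top Z)^{-1})_{11}$ times an independent $\chi^2_r$. The reciprocal of that matrix entry is the squared distance from $z_1$ to the span of $z_2,\dots,z_r$, which is $\chi_q^2$ with $q=m-r+1$. Choose $p=(q-r)/2\ge m/4\ge1$. Then

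$$\mathbb E\|Z^+z_j\|^{2p}=\frac{\Gamma(r/2+p)\,\Gamma(q/2-p)}{\Gamma(r/2)\,\Gamma(q/2)}=1.$$

Minkowski's inequality gives $(\mathbb EF^p)^{1/p}\le\tau^2$. Markov's inequality then gives $\mathbb P(F>e^8\tau^2)\le e^{-8p}\le e^{-2m}$. ∎

*Proof of Lemma 5.* We use Talagrand's inequality in the following form [Bou02]. Let a countable class of functions satisfy $|f|\le B$ and $\mathbb Ef^2\le V$. Let $U=\sup_f|(\mathbb E_n-\mathbb E)f|$, where $\mathbb E_n$ is the average over an i.i.d. sample. Then, with probability at least $1-e^{-t}$,

$$U\le2\,\mathbb EU+\sqrt{2Vt/n}+3Bt/n.$$

Put $W=(\Sigma_0+n^{-1/2}I)^{-1/2}$ and $\psi=(\ell'(\phi^\top w^*,y),\phi)\in\mathbb R^{1+h}$, so that $\|\psi\|\lesssim1$. Consider $f=(a^\top W\phi)(u^\top\psi)$, with $a$ and $u$ ranging over countable dense sets of unit vectors. We may take $B\lesssim n^{1/4}$ and $V\lesssim1$. Moreover,

$$\mathbb EU\le\big(\mathbb E\|W\phi\psi^\top\|_F^2/n\big)^{1/2}\lesssim n^{-1/4}.$$

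Taking $t=2\log n$ gives $U\lesssim n^{-1/4}$ with probability at least $1-n^{-2}$.

Let $N=\|W^{-1}v\|\ge\|v\|_{\Sigma_0}$. Choose $a$ parallel to $W^{-1}v$, and $u$ parallel first to $(1,0)$ and then to $(0,v)$. Since $\mathbb E\nabla L(w^*)=0$, we obtain

$$|\nabla L(w^*)^\top v|\lesssim n^{-1/4}N,\qquad N^2\le\|v\|_\Sigma^2+n^{-1/2}\|v\|^2+cn^{-1/4}\|v\|N.$$

The second inequality gives $N\lesssim\|v\|_\Sigma+n^{-1/4}\|v\|$, and the lemma follows. ∎

#### 5.1.2 Proof of the Main Result

*Proof of Theorem 3.* By (3), $\mathbb P(\|b\|^2>10\kappa)\le e^{1/2-5m/2}\le e^{-2m}$. Assume that $\|b\|^2\le10\kappa$ and that the events of Lemmas 4 and 5 occur. Write $\eta=n^{-1/2}+\tau^2+\lambda$.

Let $u$ be the projection of $b-w^*$ onto $\operatorname{col}(G)^\perp$. Then $w^*+u$ is feasible, $\|u\|\lesssim1$, and $\|u\|_\Sigma\lesssim\tau$. Condition (a), Taylor's formula and Lemma 5 give

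$$J(w)\le J(w^*+u)+n^{-1/2}\le L(w^*)+c\eta.$$

Now put $v=w-w^*$ and $s=\max(1,\|v\|)$. Predictions along the segment from $w^*$ to $w^*+v/s$ lie in $[-2\sqrt\kappa,2\sqrt\kappa]$. Convexity, Assumption 2 and Lemma 5 therefore give

$$L(w)-L(w^*)\ge s\big(L(w^*+v/s)-L(w^*)\big)\ge\frac{\Delta}{4s}\|v\|_\Sigma^2-\frac{cs}{\sqrt n}.$$

Together these imply $\|v\|_\Sigma^2/s+\lambda\|w\|^2\lesssim s\eta$.

Under the second alternative in (b), we have $\eta\lesssim\lambda$, so $\|w\|^2\lesssim s\le1+\|w\|$. Thus $s\lesssim1$ under either alternative, and $\|v\|_\Sigma^2\lesssim\eta$. By Lemma 5 again, $\mathcal E(w)\le\frac{c_L}2\|v\|_{\Sigma_0}^2\lesssim\eta$. ∎

### 5.2 Privacy Proofs Related to Section 3

#### 5.2.1 A Change of Variables

Write $g=\nabla J(w)$ and $H=\nabla^2J(w)$, and let $\gamma$ be the density of $M$. As a device for the proof, let $z=\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $M$. Denote the density of $z$ by $q_\sigma$. Let $\alpha$ minimize $J(b+G\alpha)-z^\top\alpha$, and put $w_\sigma=b+G\alpha$.

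Almost surely $G$ has rank $m$. For such $G$, strong convexity shows that

$$(w,\alpha)\longmapsto(b,z)=(w-G\alpha,\;G^\top g)$$

is a bijection. Its Jacobian determinant is

$$\det\begin{pmatrix}I&-G\\G^\top H&0\end{pmatrix}=\det(G^\top HG)>0,$$

so it is a diffeomorphism. Consequently $w_\sigma\to\hat w$ almost surely as $\sigma\to0$, and $(w_\sigma,\alpha,G)$ has density

$$\gamma(G,w-G\alpha)\;q_\sigma(G^\top g)\;\det(G^\top HG).\tag{4}$$

#### 5.2.2 Proofs Related to Section 3.3

*Proof of Lemma 10.* On the open set $\Omega=\{w:\|g-g'\|<\|g\|/2\}$, define

$$A=I+\frac{g'(g-g')^\top}{\|g'\|^2}.$$

Then $A^\top g'=g$ and $\|A-I\|\le2\|g-g'\|/\|g\|<1$.

In the density (4) for $\mathcal D'$, substitute $AG$ for $G$ at fixed $(w,\alpha)$. The factor $q_\sigma$ becomes exactly the one for $\mathcal D$. Hence, for bounded continuous $F\ge0$,

$$\mathbb E'F(w_\sigma)\ge\mathbb E\big[F(w_\sigma)\mathbf 1_\Omega(w_\sigma)Q(M,w_\sigma)\big],\tag{5}$$

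where

$$Q(M,w)=(\det A)^m\cdot\frac{\det(G^\top A^\top H'AG)}{\det(G^\top HG)}\cdot\frac{\gamma'(\widetilde M)}{\gamma(M)},\qquad\widetilde M=M+(A-I)[G,\,b-w].$$

The function $Q$ is nonnegative, continuous in $w\in\Omega$, and independent of $\sigma$. By Fatou's lemma, (5) holds with $\hat w$ in place of $w_\sigma$. By regularity of finite Borel measures, it then holds for $F=\mathbf 1_B$. It remains to show that $X<1$ implies $\hat w\in\Omega$ and $Q(M,\hat w)\ge1-X$.

Evaluate everything at $w=\hat w$. Strong convexity and $J\ge0$ give

$$\|\bar w\|^2\le\frac{2J(0)}\rho\lesssim\frac1\rho,\qquad\|w-b\|^2\le\frac{2J(b)}\rho\lesssim\frac Y\rho,\qquad\|g\|\ge\rho\|w-\bar w\|.$$

Changing one record gives

$$\|g-g'\|\lesssim(1+\|w\|)/n,\qquad\|H-H'\|+\|\Sigma-\Sigma'\|\lesssim1/n.$$

Put $\theta=1/(n\rho^{3/2}R)\ge1/n$, so that $X=c_1mY\theta/\rho^2$. The preceding bounds give $\|g-g'\|/\|g\|\lesssim\theta$. If $X<1$, then $\theta<\rho^2/c_1$. For large $c_1$ we therefore have $w\in\Omega$ and $\|A-I\|\lesssim\theta$. We now bound the three factors of $Q$.

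1. Since $A-I$ has rank at most one, $\det A\ge1-c\theta$.

2. Since $\|H'\|\lesssim1$, we have $\|A^\top H'A-H\|\lesssim\theta$. Thus $A^\top H'A\succeq(1-c\theta/\rho)H$, and the second factor is at least $(1-c\theta/\rho)^m$.

3. We have $\|\widetilde M-M\|_F\lesssim\theta\sqrt{Y/\rho}$ and $\|\Sigma'^{-1}-\Sigma^{-1}\|\lesssim1/(n\rho^2)$. Also $\log\det(\Sigma^{-1}\Sigma')\le\operatorname{tr}\Sigma^{-1}(\Sigma'-\Sigma)\le\kappa/(n\rho)$. Therefore
$$\log\frac{\gamma(M)}{\gamma'(\widetilde M)}=\frac{m+1}2\log\det(\Sigma^{-1}\Sigma')+\frac m2\operatorname{tr}\big(\widetilde M^\top\Sigma'^{-1}\widetilde M-M^\top\Sigma^{-1}M\big)\le\frac{cmY\theta}{\rho^2}.$$

Multiplying the bounds gives $Q\ge1-cmY\theta/\rho^2\ge1-X$. ∎

*Proof of Lemma 11.* Let $\widetilde{\mathbb P}$ be the law of $M$ reweighted by $e^{\|M\|_F^2/(8\kappa)}$. By (3), the normalizing constant is at most $2$. Under $\widetilde{\mathbb P}$, the columns are still independent Gaussians, with covariance at least $\rho I/m$.

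If $R\le s<1$, the projection of $b$ onto the $k$-dimensional space $\operatorname{col}(G)^\perp$ lies within $s$ of the projection of $\bar w$. Conditioning on $G$ and bounding the Gaussian density gives

$$\widetilde{\mathbb P}(R\le s)\le(2s)^k\Big(\frac m{2\pi\rho}\Big)^{k/2}\le\big(s\sqrt{m/\rho}\big)^k.$$

The last bound is trivially valid for $s\ge1$ as well. Splitting according to $j\le\|M\|_F^2<j+1$, we get

$$\mathbb P(Y/R>u)\le\sum_{j\ge0}2e^{-j/(8\kappa)}\bigg(\frac{(j+2)\sqrt{m/\rho}}u\bigg)^k\le\bigg(\frac{ck\sqrt{m/\rho}}u\bigg)^k,$$

where we used $x^k\le(16\kappa k)^ke^{x/(16\kappa)}$. Now take $u=nt\rho^{7/2}/(c_1m)$. ∎

*Proof of Lemma 12.* Constants may depend on $\rho$, and hence on $h\le\kappa/\rho$. On the given ball, $w$ is bounded. So the density of $b$, evaluated at $w-G\alpha$, has integral $\asymp\det(G^\top G)^{-1/2}$ over $\alpha$. Also $\det(G^\top HG)\asymp\det(G^\top G)$. By (4), the density of $w_\sigma$ satisfies

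$$p_\sigma(w)\asymp\mathbb E\big[q_\sigma(G^\top g)\det(G^\top G)^{1/2}\big].$$

Write $G=(\Sigma/m)^{1/2}OZ$, where $Z$ is standard Gaussian and $O$ is orthogonal with first column in the direction of $\Sigma^{1/2}g$. Then $\det(G^\top G)\asymp\det(Z^\top Z)$. Moreover $G^\top g=\beta z_1$, where $z_1^\top$ is the first row of $Z$ and $\beta\asymp\|w-\bar w\|$.

The weight $q_\sigma(\beta z_1)$ has mean $(2\pi(\sigma^2+\beta^2))^{-m/2}$. Reweighting by it only rescales $z_1$ by a factor in $(0,1]$. The reweighted mean of $\det(Z^\top Z)^{1/2}$ therefore lies between its mean with that row deleted and its original mean. Both are positive constants, because $h-1\ge m$. Thus

$$p_\sigma(w)\asymp(\sigma^2+\|w-\bar w\|^2)^{-m/2}.$$

Integrate against nonnegative continuous functions supported in the ball, and let $\sigma\to0$. ∎

#### 5.2.3 Proof of the Main Result

*Proof of Theorem 8.* (i) By Lemma 10,

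$$\mathbb P(\hat w\in B)-e^\epsilon\,\mathbb P'(\hat w\in B)\le\mathbb E\big(1-e^\epsilon(1-X)_+\big)_+=e^\epsilon\int_{1-e^{-\epsilon}}^1\mathbb P(X>t)\,dt.$$

Since $e^\epsilon\le e$ and $1-e^{-\epsilon}\ge\epsilon/2$, Lemma 11 gives the claim with $K=eK_0$.

(ii) Constants may now depend on $\rho$. Let $f=\phi(x)^\top\hat w$, where we may assume $\phi(x)\ne0$. We claim that, for $1/n\le s\le1$,

$$\mathbb E\big[\mathbf 1\{f\in\mathcal T\}\min(1,s/R)\big]\lesssim s\log(en)\,\mathbb P(f\in\mathcal T).\tag{6}$$

The event $R=1$ contributes at most $s\,\mathbb P(f\in\mathcal T)$. For the rest, consider a hyperplane $\{\phi(x)^\top w=t\}$ that meets the unit ball around $\bar w$. By Lemma 12, the density of $\hat w$ has integral $\gtrsim1$ over the hyperplane's intersection with the ball of radius $2$. Over its intersection with the unit ball, the density weighted by $\min(1,s/\|w-\bar w\|)$ has integral at most

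$$c\int_0^1\min(1,s/r)\,r^{h-2-m}\,dr\le cs\log(e/s),$$

because $h-2-m\ge0$. Integrating over $t\in\mathcal T$ proves (6).

By (3), there is $y_0\ge1$ with $y_0\lesssim\log(2/\delta)$ and $\mathbb P(Y>y_0)\le\delta/2$. Put $s=c_1my_0/(n\rho^{7/2})$, so that

$$(1-X)_+\ge1-\min(1,s/R)-\mathbf 1\{Y>y_0\}.$$

If $K_\rho$ is large enough, then $s\le1$, and Lemma 10 together with (6) gives

$$\mathbb P'(f\in\mathcal T)\ge(1-\epsilon/2)\,\mathbb P(f\in\mathcal T)-\delta/2.$$

The result follows from $(1-\epsilon/2)^{-1}\le\min(2,e^\epsilon)$. ∎

## A Technical Proofs

We finish the proof of Proposition 9 using (2). There $a\asymp1/n$, the projection $P$ is uniformly distributed, and $b\sim\mathcal N(0,s^2I)$ is independent of $P$, with $s^2=1/(hm)$.

*Proof of Proposition 9(ii).* Write $I-P=uu^\top$ with $u$ uniform on the unit sphere. Given $u$, the two predictions have laws

$$\mathcal N(0,s^2u_1^2)\qquad\text{and}\qquad\mathcal N\big(a(1-u_1^2),s^2u_1^2\big).$$

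The first always gives $\mathcal T=[-a/2,a/2]$ at least as much mass as the second. For large $n$, the difference is at least $\frac12$ when $|u_1|\le a/(8s)$. Since $h\ge3$, the density of $u_1$ is bounded, and it is bounded below near $0$. Hence

$$\mathbb P(f\in\mathcal T)-\mathbb P'(f\in\mathcal T)\gtrsim\frac1n,\qquad\mathbb P'(f\in\mathcal T)\le\mathbb E\min\Big(1,\frac a{s|u_1|}\Big)\lesssim\frac{\log n}n.$$

As $e^{\epsilon_0}-1\lesssim n^{-1/2}$, privacy requires $\delta\gtrsim1/n$. On the other hand, $\delta_0\lesssim n^{-3/2}$. ∎

*Proof of Proposition 9(iii).* The first output in (2) is rotation invariant and its norm is $s\chi_k$. Its density is therefore

$$p(w)\propto\|w\|^{-m}e^{-\|w\|^2/(2s^2)}.$$

The second output is $ae_1+(I-P)(b-ae_1)$. Given $P$, the likelihood ratio of $(I-P)(b-ae_1)$ to $(I-P)b$ at a point $v$ is at most $e^{-av_1/s^2}$. Averaging over $P$ shows that the second output has a density $p'$ with

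$$\frac{p'(w)}{p(w)}\le\Big(\frac{\|w\|}{\|w-ae_1\|}\Big)^me^{a^2/(2s^2)}.$$

On the cone $w_1\le-\|w\|/2$, we have $\|w-ae_1\|\ge\|w\|+a/2$. Let $t\in[1/n,2]$, and let $n$ be large enough that $a^2/(2s^2)\le1/n$. Then $\log(p/p')>t$ on the part of the cone where $\|w\|<a/(2(e^{2t}-1))$. This set has probability $\gtrsim(nt)^{-k}$ under $p$. Consequently,

$$\delta\ge\int(p-e^\epsilon p')_+=\int_\epsilon^\infty e^{\epsilon-t}\,\mathbb P\big(\log(p/p')>t\big)\,dt\gtrsim\int_\epsilon^2(nt)^{-k}\,dt.\qquad∎$$
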